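\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\err}{\mathrm{err}}
\newcommand{\wh}{\widehat}
\newcommand{\head}[1]{\smallskip\noindent{\scriptsize$\blacksquare$}~\textbf{#1}}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Near-Minimax Policy Tracking with Small Memory\\ under Sparse Model Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discounted reinforcement learning (RL) over a sequence of deployments of $H$ observations each, where an $\epsilon$ fraction of the reward and transition entries can change from one deployment to the next. Maity, Modak, and Toso recently obtained a long-run average policy loss of $\widetilde{\mc O}\big((1-\gamma)^{-2}\sqrt{|\mc S|\kappa\vartheta/(vH)}\big)$ with $\mc O(1/\epsilon)$ stored data summaries. Here $\gamma$ is the discount factor, $\mc S$ is the state space, $\vartheta=\min\{1,|\mc S|\epsilon/2\}$, $\kappa$ bounds the policy occupancies, and $v$ is the smallest sampling probability. We propose an algorithm that reuses history inside the Bellman backup: each backup is projected onto the confidence intervals of successively shorter histories. Its loss is $\widetilde{\mc O}\big((1-\gamma)^{-3/2}\sqrt{\min\{1,\kappa\vartheta\}/(vH)}\big)$, an improvement by a factor $\sqrt{|\mc S|/(1-\gamma)}$ up to logarithms. The logarithms in our bound involve only $\kappa$ and $1/(1-\gamma)$. We also prove a lower bound that matches it up to these logarithms, for every $H$. The algorithm stores only $\mc O\big(\log\frac{e}{1-\gamma}+\log\log\frac{8}{\epsilon}\big)$ summaries.
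\end{abstract}

\section{Introduction}
When a controlled system is deployed repeatedly, most of it usually stays the same. One machine on a production line wears out, or one link in a network becomes congested, while the others behave as before. Old data then remain valid for most of the model and are misleading for a small, unknown part of it. A learner has to exploit the former without being misled by the latter.

Maity, Modak, and Toso~\cite{MMT} formalized this problem for discounted Markov decision processes (MDPs). Their learner selects a history for each reward entry and transition row among the last $B$ deployments, fits an MDP, and plans in it. In the notation of Section~\ref{sec:formulation}, their Theorem~1 bounds the expected average policy loss over $K$ deployments by a constant multiple of
\begin{equation}\label{eq:old}
\frac{\bar R}{(1-\gamma)^2}\sqrt{\frac{(|\mc S|+L')(B^{-1}+K^{-1}+\kappa\vartheta)}{vH}}+\frac{\bar R\delta'}{1-\gamma},
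\qquad L':=\log\frac{8d(B+1)(H+1)}{\delta'},
\end{equation}
where $\delta'\in(0,1)$ is a confidence parameter. (We have absorbed their reward term using $\epsilon\le2\vartheta$.) No lower bound accompanies \eqref{eq:old}, and the memory grows linearly in $B$. This raises the following question: \emph{What is the smallest policy loss attainable under sparse model changes, and can a learner with little memory attain it?}

\smallskip
\noindent\textbf{Related Work.}
To our knowledge, \eqref{eq:old} is the best available guarantee for this problem. For a \emph{fixed} MDP with a generative model, the optimal error scales as $(1-\gamma)^{-3/2}$~\cite{AMK,AKY}, and Zurek and Chen~\cite{ZC} have recently determined the sample complexity up to constants. These results require all samples of a transition row to come from the current model, so they do not apply when an unknown part of the data is outdated. In nonstationary RL, sliding windows~\cite{Cheung} and restarts~\cite{DARLING} discard old data for the whole model at once. The near-optimal episodic regret bounds of~\cite{DARLING} count the times at which anything changes, and thus do not reflect how few entries change. Transfer from data with shifted dynamics is studied in~\cite{Qu,Wu} for a fixed target MDP.

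Our method draws on several existing ideas. Comparing estimates over nested windows is Lepski's method~\cite{Lepski}; see~\cite{GN} for its confidence-interval form, \cite{LMS} for scale-dependent thresholds, and~\cite{MU,MMT} for its use under drift. Truncation is also a known tool in adaptive estimation~\cite{SH}, and we claim no novelty for our rule as a scalar estimator. Doubly exponential time scales were used for adaptive regret by Lu and Hazan~\cite{LH}. From stationary RL, we use the total-variance argument of~\cite{AMK} and the absorbing-state construction of Agarwal, Kakade, and Yang~\cite{AKY}. Li et al.~\cite{Li} combined such decoupling with Bernstein penalties inside a contraction and with self-bounding. What is new here is a Bellman operator that adapts to the unknown change times and is still a contraction, together with an analysis in which outdated data at other states may affect its fixed point arbitrarily. We make three contributions.

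\smallskip
\noindent$\bullet$ \textbf{History reuse inside the backup.}
The factor $|\mc S|$ in \eqref{eq:old} is the price of testing whole transition rows in $\ell_1$. Our algorithm (Section~\ref{sec:algorithm}) tests only the scalar that the planner needs. For fixed $\gamma$, it stores $\mc O(\log\log(8/\epsilon))$ summaries.

\smallskip
\noindent$\bullet$ \textbf{Sharper policy-loss bounds.}
Under the assumptions of~\cite{MMT}, we remove the factor $|\mc S|$ and the logarithm of $H$ from \eqref{eq:old}, and reduce the horizon exponent from $2$ to $3/2$ (Theorems~\ref{thm:main} and~\ref{thm:persistent}). We bound the expected loss at each individual observation time, with no minimum sample size.

\smallskip
\noindent$\bullet$ \textbf{A matching lower bound.}
No learner, whatever its memory, can improve our rate by more than logarithms of $\kappa$ and $1/(1-\gamma)$, under the mild conditions of Theorem~\ref{thm:lower}.

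\section{Background and Problem Formulation}\label{sec:formulation}
We adopt the model of~\cite{MMT} without modification. Let $\mc S$ and $\mc A$ be finite state and action spaces, $\mc X:=\mc S\times\mc A$, and $d:=|\mc X|$. We write $x=(s,a)$ for a pair and $\beta:=1-\gamma$, where $\gamma\in(0,1)$ is the discount factor. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

\head{MDPs and Deployment Structure.}
Deployment $k=0,1,\ldots$ consists of the observation times $(k,h)$, $0\le h<H$. It is governed by an unknown MDP with transition kernel $\mc P_k$ and mean reward $R_k$. The boundaries between deployments are known.

\begin{assumption}\textbf{(Sparse Changes)}\label{ass:sparse}
There is a known $\epsilon\in[0,1]$ such that, for all $k$, $R_{k+1}$ and $R_k$ differ in at most $\epsilon d$ entries, and $\mc P_{k+1}$ and $\mc P_k$ differ in at most $\epsilon|\mc S|d$ entries.
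\end{assumption}
Let $\vartheta:=\min\{1,|\mc S|\epsilon/2\}$. Two distinct probability vectors differ in at least two entries, so at most $\vartheta d$ rows change at a boundary~\cite[Lemma~1]{MMT}. Since $\epsilon\le2\vartheta$,
\begin{equation}\label{eq:pairs}
\big|\{x: R_{k+1}(x)\ne R_k(x)\text{ or }\mc P_{k+1}(\cdot\mid x)\ne\mc P_k(\cdot\mid x)\}\big|\le3\vartheta d .
\end{equation}

\head{Observation Model.}
At time $(k,h)$, the learner first outputs a stationary policy $\pi_{k,h}$ and then sees one tuple $(x,r,s')$.

\begin{assumption}\textbf{(Observation Tuples)}\label{ass:data}
The environment sequence does not depend on the observations, and given this sequence the tuples are independent. In deployment $k$, the pair $x$ has law $\nu_k$, with $\min_x\nu_k(x)\ge v>0$. Given $x$, the reward $r\in[-\bar R,\bar R]$ has mean $R_k(x)$, and $s'\sim\mc P_k(\cdot\mid x)$. We allow $r$ and $s'$ to be dependent, and $\bar R$ is known.
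\end{assumption}

\subsection{Policy Values and Discounted Occupancies}
Let $\rho$ be a fixed initial distribution. The occupancy of a stationary policy $\pi$ in deployment $k$ is the probability distribution $d_k^\pi(x):=\beta\sum_{t\ge0}\gamma^t\,\PP_{\rho,\mc P_k,\pi}((s_t,a_t)=x)$. Its return is $J_k^\rho(\pi):=\beta^{-1}\sum_xd_k^\pi(x)R_k(x)$. Telescoping gives, for every $f:\mc S\to\mathbb R$,
\begin{equation}\label{eq:flow}
\sum_{x=(s,a)}d_k^\pi(x)\big[f(s)-\gamma\,\mc P_k(\cdot\mid x)^\top f\big]=\beta\rho^\top f .
\end{equation}

\begin{assumption}\textbf{(Occupancy Bound)}\label{ass:occ}
For a known $\kappa\in[1,d]$, we have $d_k^\pi(x)\le\kappa/d$ for all $k$, $\pi$, and $x$.
\end{assumption}
This always holds with $\kappa=d$. With $\pi_k^*$ an optimal policy, the loss $\ell_k^\rho(\pi):=J_k^\rho(\pi_k^*)-J_k^\rho(\pi)$ lies in $[0,2\bar R/\beta]$. Set
\[
\mc L^\rho_{K,H}:=\frac1{KH}\sum_{k<K}\sum_{h<H}\ell_k^\rho(\pi_{k,h}),\qquad
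\mc R^\rho_{K,H}:=\E[\mc L^\rho_{K,H}],\qquad
J_H^\rho:=\limsup_{K\to\infty}\mc R^\rho_{K,H}.
\]
\noindent\fbox{\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}
\begin{problem}
Under Assumptions~\ref{ass:sparse}--\ref{ass:occ}, determine the smallest worst-case values of $\mc R^\rho_{K,H}$ and $J_H^\rho$ over causal learners, and attain them with few stored summaries.
\end{problem}
\end{minipage}}

\section{Our Proposed Algorithm}\label{sec:algorithm}
A planner uses the model at $x$ only through the backup of a value function $V$, which is a single number. It is therefore natural to test old data against this number alone. Selecting a history by such a test, however, would make the backup discontinuous in $V$. We use projections instead, which preserve Lipschitz continuity. Observed rewards are rescaled to $[0,1]$ by $r\mapsto(r+\bar R)/(2\bar R)$, and value functions are normalized to lie in $[0,1]^{\mc S}$. We suppress the time index $(k,h)$.

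\head{Candidate Histories and Empirical Estimates.}
Fix \emph{scales} $1=m_1<\dots<m_M=B$, all powers of two, and put $m_0:=1/2$. History $j$ contains the tuples observed since the start of deployment $k_j$, where
\[
k_0:=k,\qquad k_j:=m_j\max\{\lfloor k/m_j\rfloor-1,0\}\quad(1\le j\le M).
\]
For $j\ge1$ we have
\begin{equation}\label{eq:length}
\min\{m_j,k\}\le k-k_j<2m_j ,
\end{equation}
and hence the histories are nested: $k_0\ge k_1\ge\dots\ge k_M$. Let $N_j(x)$ be the number of visits to $x$ in history $j$. If $N_j(x)>0$, let $\wh r_j(x)$ be the average rescaled reward of these visits and $\wh p_{j,x}$ the empirical law of their successors. For $V\in[0,1]^{\mc S}$, define
\[
\wh\mu_j(x;V):=\beta\wh r_j(x)+\gamma\,\wh p_{j,x}^{\,\top}V,\qquad
\wh\sigma_j^2(x;V):=\mathrm{Var}_{\wh p_{j,x}}(\gamma V).
\]
Given a confidence parameter $\delta\in(0,1]$, set
\begin{equation}\label{eq:radius}
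L_j:=4\log\frac{eB}{\delta\beta m_j},\qquad c_j(x):=\frac{100L_j}{N_j(x)},\qquad
b_j(x;V):=\sqrt{c_j(x)\big(\wh\sigma_j^2(x;V)+\beta+c_j(x)\big)} .
\end{equation}
The confidence interval is $I_j(x;V):=[\wh\mu_j-b_j,\wh\mu_j+b_j]\cap[0,1]$. If $N_j(x)=0$, we set $\wh\mu_j:=1/2$ and $I_j:=[0,1]$. In both cases $\wh\mu_j\in I_j$.

\head{Projection across Histories.}
Let $\Pi_I$ denote projection onto an interval $I$. We begin with the estimate from the longest history and let each shorter history correct it:
\begin{equation}\label{eq:Q}
\wh Q(x;V):=\Pi_{I_0(x;V)}\circ\Pi_{I_1(x;V)}\circ\dots\circ\Pi_{I_M(x;V)}\big(\wh\mu_M(x;V)\big).
\end{equation}

\head{Computing the Policy.}
Define $(\mc TV)(s):=\max_a\wh Q((s,a);V)$. By Lemma~\ref{lem:contraction}, $\mc T$ is a $\gamma$-contraction of $[0,1]^{\mc S}$, so value iteration converges to its unique fixed point. As in~\cite{MMT}, we assume exact planning. With ties broken in a fixed order, the learner uses
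\begin{equation}\label{eq:plan}
\wh V=\mc T\wh V,\qquad \pi_{k,h}(s)\in\arg\max_a\wh Q((s,a);\wh V).
\end{equation}

\begin{algorithm}[h]
\caption{Projected-History Value Iteration}\label{alg:main}
\begin{algorithmic}[1]
\Require Scales $m_1,\dots,m_M$; confidence parameter $\delta$; $\gamma$, $\bar R$, $H$, $\mc S$, $\mc A$.
\For{$k=0,1,\ldots$}
\State Clear the summary of history $0$.
\State For each $j\ge1$ with $m_j\mid k$, overwrite the previous block summary at scale $j$ with the current one, and clear the current one.
\For{$h=0,\ldots,H-1$}
\State Solve \eqref{eq:plan} and output $\pi_{k,h}$.
\State Observe a tuple and add it to history $0$ and to every current block summary.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{summary} is a table of visit counts, reward sums, and successor counts, of size $\mc O(|\mc S|d)$ as in~\cite{MMT}. All summaries start empty. If deployments are grouped into consecutive blocks of length $m_j$, then history $j$ is the union of the current and previous blocks. Algorithm~\ref{alg:main} therefore stores $2M+1$ summaries.

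\section{Main Results}\label{sec:results}
Theorem~\ref{thm:main} and Corollary~\ref{cor:hp} control the loss for a general memory length $B$. Theorem~\ref{thm:persistent} tunes the scales for long-run operation, and Theorem~\ref{thm:lower} gives the lower bound.

\begin{theorem}\textbf{(Finite-deployment policy loss)}\label{thm:main}
Let Assumptions~\ref{ass:sparse}--\ref{ass:occ} hold, let $0<\delta\le1/\kappa$, and define
\[
\eta:=\min\{1,B^{-1}+\kappa\vartheta\},\qquad
\lambda:=\log\frac{e}{\max\{\beta,\eta\}},\qquad
L:=\log\frac{eB\eta}{\delta\beta}.
\]
Suppose that the scales satisfy
\begin{equation}\label{eq:spacing}
m_{j+1}\le2m_j\max\Big\{1,\sqrt{\beta/(\eta m_{j+1})}\Big\}\qquad(1\le j<M),
\end{equation}
as they always do when $m_j=2^{j-1}$. Then, at every time $(k,h)$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:anytime}
\E\big[\ell_k^\rho(\pi_{k,h})\big]\lesssim\frac{\bar R}{(1-\gamma)^{3/2}}\sqrt{\frac{L}{v(h+1)}\Big(\lambda\eta+\frac1{k+1}\Big)} .
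\end{equation}
Consequently, for every $K\ge1$,
\begin{equation}\label{eq:main}
\mc R^\rho_{K,H}\lesssim\frac{\bar R}{(1-\gamma)^{3/2}}\sqrt{\frac{L\,(\lambda\eta+K^{-1})}{vH}} .
\end{equation}
\end{theorem}

\noindent\textbf{Discussion of Theorem~\ref{thm:main}.}
To compare with \eqref{eq:old}, round its parameter $B$ down to a power of two, and take $m_j=2^{j-1}$ and $\delta=1/d$. Our learner then uses none of $\epsilon$, $\kappa$, $v$, or $K$, and it stores $\mc O(\log(2B))$ summaries instead of $B+1$. Moreover,
\[
\lambda L\le\log^2(e/\beta)\log(edB)\lesssim L'/\beta .
\]
Thus \eqref{eq:main} never exceeds a constant multiple of \eqref{eq:old}. Up to logarithms, it is smaller by a factor of at least $\sqrt{|\mc S|/(1-\gamma)}$. There is also no additive failure term, so $\delta$ need not decrease with $H$.

\begin{corollary}\textbf{(High-probability policy loss)}\label{cor:hp}
In Theorem~\ref{thm:main}, fix $K\ge1$ and $\alpha\in(0,1)$, and take $\delta=\alpha/(dKHB)$. With probability at least $1-\alpha$,
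\[
\mc L^\rho_{K,H}\lesssim\frac{\bar R}{(1-\gamma)^{3/2}}\sqrt{\frac{\lambda\eta+K^{-1}}{vH}\,\log\frac{e\,dKHB}{\alpha(1-\gamma)}} .
\]
\end{corollary}

In the next two results, $\theta:=\min\{1,\kappa\vartheta\}$.

\begin{theorem}\textbf{(Persistent tracking)}\label{thm:persistent}
Let Assumptions~\ref{ass:sparse}--\ref{ass:occ} hold with $\epsilon>0$. Take $\delta=1/\kappa$, and let $B$ be the least power of two with $B\ge1/\theta$. There are scales, depending only on $\gamma$ and $\theta$, for which Algorithm~\ref{alg:main} stores
$\mc O\big(\log\frac e{1-\gamma}+\log\log\frac4\theta\big)$
summaries and satisfies, for all $K,H\ge1$,
\begin{equation}\label{eq:persistent}
\mc R^\rho_{K,H}\lesssim\frac{\bar R}{(1-\gamma)^{3/2}}\sqrt{\frac{1}{vH}\Big(\theta\log\frac e{1-\gamma}+\frac1K\Big)\log\frac{e\kappa}{1-\gamma}} .
\end{equation}
The same bound without the term $1/K$ holds for $J_H^\rho$.
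\end{theorem}

\begin{theorem}\textbf{(Minimax lower bound)}\label{thm:lower}
Let $\gamma\in[1/2,1)$, $|\mc A|\ge2$, $3|\mc A|\le\kappa\le d$, $0<v\le1/d$, and $2/(|\mc S|d)\le\epsilon\le1$. There is an initial distribution $\rho$ with the following property. For all $K,H\ge1$ and every causal, possibly randomized learner, some environment sequence satisfying Assumptions~\ref{ass:sparse}--\ref{ass:occ} gives
\begin{equation}\label{eq:lower}
\mc R^\rho_{K,H}\gtrsim\min\left\{\frac{\bar R}{1-\gamma},\ \frac{\bar R}{(1-\gamma)^{3/2}}\sqrt{\frac{(\theta+K^{-1})\log|\mc A|}{vH}}\right\}.
\end{equation}
Likewise, for every learner, some such sequence makes $J_H^\rho$ satisfy this bound without the term $K^{-1}$.
\end{theorem}

\noindent\textbf{Discussion of Theorems~\ref{thm:persistent} and~\ref{thm:lower}.}
Recall that the loss is at most $2\bar R/\beta$. The upper and lower bounds therefore differ by a factor of order at most
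$\sqrt{\log(e/\beta)\log(e\kappa/\beta)/\log|\mc A|}$.
For fixed $\gamma$ and $\kappa\le|\mc A|^{\mc O(1)}$, they agree up to a constant, uniformly in $|\mc S|$, $|\mc A|$, $\epsilon$, $v$, $H$, and $K$. For example, fix $\gamma\ge1/2$ and let $v=1/d$, $\kappa=3|\mc A|$, and $2/(|\mc S|d)\le\epsilon\le1/d$. The minimax long-run loss is then
\[
\Theta\Big(\bar R\min\big\{1,\ d\sqrt{\epsilon\log|\mc A|/H}\big\}\Big).
\]
The conditions on $\kappa$ and $\epsilon$ in Theorem~\ref{thm:lower} exclude little. A deterministic policy occupies at most $|\mc S|$ pairs, so $\kappa\ge|\mc A|$ always holds. If $\epsilon<2/(|\mc S|d)$ and $|\mc S|\ge2$, no entry can change at all. Finally, $4/\theta\le8/\epsilon$, which gives the memory bound stated in the abstract.

\section{Proof of Main Results}\label{sec:proofs}
For the upper bounds, we fix the environment sequence and a time $(k,h)$. Lemma~\ref{lem:contraction} shows that $\mc T$ is a contraction. Lemma~\ref{lem:concentration} uses this to prove coverage at the data-dependent vector $\wh V$, and Lemma~\ref{lem:error} bounds the error of the projected backup. Lemma~\ref{lem:accumulation} sums these bounds over pairs. Lemma~\ref{lem:comparison} relates the sum to the policy loss and to the variances.

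We use the following standard inequalities~\cite{BLM}. Let $Z$ be the centered average of $N$ independent variables with values in an interval of length $l$. Then $\PP(|Z|>t)\le2e^{-2Nt^2/l^2}$ (Hoeffding). If $l=1$ and the variances are at most $\sigma^2$, then $\PP(|Z|>\sigma\sqrt{2t/N}+t/N)\le2e^{-t}$ (Bernstein). A sum $N$ of independent indicators satisfies $\PP(N<\E N/2)\le e^{-\E N/8}$ (Chernoff).

Write $p_x:=\mc P_k(\cdot\mid x)$ and $r(x):=(R_k(x)+\bar R)/(2\bar R)$, and define
\[
\mu(x):=\beta r(x)+\gamma p_x^\top\wh V,\qquad
\sigma^2(x):=\mathrm{Var}_{p_x}(\gamma\wh V),\qquad
\err(x):=\wh Q(x;\wh V)-\mu(x).
\]
Call history $j$ \emph{clean for $x$} if the mean reward and transition row at $x$ are constant over deployments $k_j,\dots,k$. History $0$ is always clean. By nesting, the clean indices are $0,\dots,j^*(x)$ for a deterministic $j^*(x)$. History $j$ contains $q_j:=(k-k_j)H+h$ tuples. Set $n:=v(h+1)$ and $n_j:=v(q_j+1)$. Since $H\ge h+1$, \eqref{eq:length} gives
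\begin{equation}\label{eq:nj}
n_j\ge n\min\{m_j,k+1\}\qquad(0\le j\le M).
\end{equation}

\subsection{Contraction of the Projected Backup}
\begin{lemma}\textbf{(Contraction)}\label{lem:contraction}
For every data set and pair $x$, the map $V\mapsto\wh Q(x;V)$ from $[0,1]^{\mc S}$ to $[0,1]$ is $\gamma$-Lipschitz in $\|\cdot\|_\infty$. Hence $\mc T$ is a $\gamma$-contraction.
\end{lemma}
\begin{proof}
If $N_j(x)>0$, then
\[
\frac{\partial(\wh\mu_j\pm b_j)}{\partial V(s')}=\gamma\,\wh p_{j,x}(s')\Big[1\pm\gamma\frac{c_j}{b_j}\big(V(s')-\wh p_{j,x}^{\,\top}V\big)\Big].
\]
As $b_j\ge c_j$, these derivatives are nonnegative on $[0,1]^{\mc S}$. They sum to $\gamma$, so $\wh\mu_j\pm b_j$ are $\gamma$-Lipschitz, as is $\wh\mu_j$. If $N_j(x)=0$, then $\wh\mu_j$ and $I_j$ are constant. Since $\Pi_{[l,u]}(t)=\max\{l,\min\{t,u\}\}$, both $\wh Q$ and $\mc T$ are built from these functions and constants by maxima and minima. Such operations preserve the Lipschitz constant.
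\end{proof}

\subsection{Concentration and Adaptive History Estimation}
From now on, $\wh\mu_j$, $\wh\sigma_j$, $b_j$, and $I_j$ are evaluated at $(x;\wh V)$.

\begin{lemma}\textbf{(Coverage at the fixed point)}\label{lem:concentration}
Let history $j$ be clean for $x=(s,a)$, and put $N:=N_j(x)$. Let $\mc F$ be the $\sigma$-field generated by all sampled pairs and by all tuples whose state is not $s$. There is an event $F_j\subseteq\{N\ge1\}$ such that, on $\{N\ge1\}$,
\begin{equation}\label{eq:moments}
\PP(F_j\mid\mc F)\le13e^{-L_j}/\beta,\qquad \E\big[(\wh\mu_j-\mu(x))^2\mid\mc F\big]\le4/N,
\end{equation}
and, on $\{N\ge1\}\setminus F_j$,
\begin{equation}\label{eq:coverage}
\mu(x)\in I_j,\qquad \wh\sigma_j\le\sigma(x)+5\sqrt{L_j/N}+2\beta .
\end{equation}
\end{lemma}
\begin{proof}
Condition on $\mc F$ with $N\ge1$. The outcomes of the $N$ visits are independent, with rescaled rewards of mean $r(x)$ and successors of law $p:=p_x$. Write $\wh p:=\wh p_{j,x}$ and $z:=L_j/N$.

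\emph{Step 1: decoupling.} For $u\in[0,1]$, modify $\mc T$ by replacing its coordinate $s$ with the constant $u$, and let $V^u$ be the fixed point of the resulting contraction. The other coordinates of $\mc T$ use no tuple with state $s$, so the curve $u\mapsto V^u$ is determined by $\mc F$. Uniqueness of the fixed point gives $\wh V=V^{\wh u}$ for $\wh u:=\wh V(s)$. By Lemma~\ref{lem:contraction},
\[
\|V^u-V^{u'}\|_\infty\le\max\{|u-u'|,\gamma\|V^u-V^{u'}\|_\infty\},
\]
so the curve is $1$-Lipschitz. Put $W^u:=\gamma V^u$ and $G(u):=(\wh p-p)^\top W^u$. Let $\varsigma(u)$ and $\wh\varsigma(u)$ be the standard deviations of $W^u$ under $p$ and $\wh p$. Both are $1$-Lipschitz in $u$.

\emph{Step 2: a coarse grid.} Let $\mc U:=\{0,\beta,2\beta,\dots\}\cap[0,1]$, so $|\mc U|\le2/\beta$. For $u\in\mc U$, the function $f:=(W^u-p^\top W^u)^2$ takes values in $[0,1]$. Under $p$ it has mean $\varsigma(u)^2$ and variance at most $\varsigma(u)^2$. Also $\tau(u)^2:=\wh p^{\,\top}f=\wh\varsigma(u)^2+G(u)^2$, where we take $\tau(u)\ge0$. Apply Bernstein's inequality to $W^u$ and $f$. Except with probability $8e^{-L_j}/\beta$, all $u\in\mc U$ satisfy
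\begin{equation}\label{eq:grid}
|G(u)|\le\sqrt{2z}\,\varsigma(u)+z,\qquad|\tau(u)^2-\varsigma(u)^2|\le\sqrt{2z}\,\varsigma(u)+z .
\end{equation}
The second inequality gives $|\tau-\varsigma|\le3\sqrt z$: divide by $\varsigma$ if $\varsigma\ge\sqrt z$, and use $|\tau-\varsigma|^2\le|\tau^2-\varsigma^2|$ otherwise. Since $\varsigma\le1/2$, the first gives $|\tau-\wh\varsigma|\le|G|\le\min\{1,\sqrt z+z\}\le2\sqrt z$. Hence
\begin{equation}\label{eq:sd}
|\wh\varsigma(u)-\varsigma(u)|\le5\sqrt z\qquad(u\in\mc U).
\end{equation}

\emph{Step 3: between grid points.} Each coordinate of $W^u$ is absolutely continuous, with derivative in $[-1,1]$. Thus, for almost every $u$, $G'(u)$ is a centered average of $N$ independent variables in $[-1,1]$. It follows that $\E G'(u)^2\le1/N$ and, by Hoeffding's inequality,
\[
\E e^{NG'(u)^2/4}\le1+\int_0^\infty e^t\cdot2e^{-2t}\,dt=3 .
\]
Let $Y:=\int_0^1G'(u)^2du$. Then $\E Y\le1/N$, and Jensen's inequality gives $\E e^{NY/4}\le3$. So $\PP(Y>4z)\le3e^{-L_j}$. By Cauchy--Schwarz,
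\begin{equation}\label{eq:increment}
|G(u)-G(u')|\le\sqrt{|u-u'|\,Y}\qquad(u,u'\in[0,1]).
\end{equation}

\emph{Step 4: conclusion.} Let $F_j$ be the event that \eqref{eq:grid} fails for some $u\in\mc U$, or $Y>4z$, or $|\wh r_j(x)-r(x)|>\sqrt z$. Its probability is at most $(8/\beta+3+2)e^{-L_j}\le13e^{-L_j}/\beta$. We have
\[
\wh\mu_j-\mu(x)=\beta(\wh r_j(x)-r(x))+G(\wh u).
\]
Outside $F_j$, choose $u\in\mc U$ within $\beta$ of $\wh u$. By \eqref{eq:sd} and the Lipschitz property, the second claim of \eqref{eq:coverage} holds, and $\varsigma(u)\le\wh\sigma_j+\beta+5\sqrt z$. Using \eqref{eq:grid} and \eqref{eq:increment},
\begin{align*}
|\wh\mu_j-\mu(x)|&\le\beta\sqrt z+\sqrt{2z}\,(\wh\sigma_j+\beta+5\sqrt z)+z+2\sqrt{\beta z}\\
&\le\sqrt z\,\big(\sqrt2\,\wh\sigma_j+4.5\sqrt\beta+8.1\sqrt z\big)
\le10\sqrt{z(\wh\sigma_j^2+\beta+z)}\le b_j .
\end{align*}
As $\mu(x)\in[0,1]$, this proves $\mu(x)\in I_j$. Finally, \eqref{eq:increment} always gives $|\wh\mu_j-\mu(x)|\le|\wh r_j(x)-r(x)|+|G(0)|+\sqrt Y$. The $L^2$ norms of these three terms sum to at most $(\frac12+\frac12+1)/\sqrt N$, which completes \eqref{eq:moments}.
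\end{proof}

\begin{lemma}\textbf{(Error of the projected backup)}\label{lem:error}
Let $y(x):=L_{j^*(x)}/n_{j^*(x)}$. There are an absolute constant $C$ and random variables $\xi_j(x)\ge0$, $0\le j\le j^*(x)$, such that
\begin{equation}\label{eq:error}
|\err(x)|\le C\min\Big\{\sqrt{y(x)},\ \sqrt{(\sigma^2(x)+\beta)y(x)}+y(x)\Big\}+\sum_{j\le j^*(x)}\xi_j(x),
\end{equation}
and
\begin{equation}\label{eq:xi}
\E[\xi_j(x)]\lesssim\frac{\delta\beta m_j}{B\sqrt{n_j}},\qquad\PP(\xi_j(x)\ne0)\le\frac\delta2 .
\end{equation}
\end{lemma}
\begin{proof}
We drop the argument $x$. Let $F_j':=\{n_j\ge16L_j\text{ and }N_j<n_j/4\}$, and define
\[
\xi_j:=\mathbf 1_{F_j}\big(|\wh\mu_j-\mu|+\min\{1,b_j\}\big)+\mathbf 1_{F'_j}.
\]
By \eqref{eq:coverage} and $\wh\mu_j\in I_j$, we have $\mathrm{dist}(\mu,I_j)\le\xi_j$ for every clean $j$. The distance is zero when $N_j=0$. For any closed interval $I$ and any $t$,
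\[
|\Pi_I(t)-\mu|\le\max\{|t-\mu|,\mathrm{dist}(\mu,I)\}.
\]
Indeed, suppose $t<l:=\min I$, so that $\Pi_I(t)=l$. Then $|l-\mu|\le|t-\mu|$ if $\mu\ge l$, and $|l-\mu|=\mathrm{dist}(\mu,I)$ if $\mu<l$. The case $t>\max I$ is symmetric, and the case $t\in I$ is trivial. Let $t^*\in I_{j^*}$ be the intermediate value in \eqref{eq:Q} just after the projection onto $I_{j^*}$. All later projections use clean histories, so
\[
|\err|\le|t^*-\mu|+\sum_{j<j^*}\xi_j .
\]
On $F_{j^*}\cup F'_{j^*}$ we have $|t^*-\mu|\le\xi_{j^*}$. If $y>1/16$, then $|t^*-\mu|\le1\le16\min\{\sqrt y,y\}$. In the remaining case, $N_{j^*}\ge n_{j^*}/4$, so $L_{j^*}/N_{j^*}\le4y$, and \eqref{eq:coverage} gives
\[
|t^*-\mu|\le2b_{j^*}\lesssim\sqrt{y(\sigma^2+\beta+y)} .
\]
Since here $\sigma^2,\beta,y\le1$, this proves \eqref{eq:error}.

For \eqref{eq:xi}, note that $\min\{1,b_j\}\le\sqrt{3c_j}$. By \eqref{eq:moments} and Cauchy--Schwarz, on $\{N_j\ge1\}$ the conditional mean of the first term of $\xi_j$ is at most
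\[
\frac2{\sqrt{N_j}}\sqrt{\frac{13e^{-L_j}}\beta}+\sqrt{\frac{300L_j}{N_j}}\,\frac{13e^{-L_j}}\beta\lesssim\frac{e^{-L_j/2}}{\beta\sqrt{N_j+1}} .
\]
The count $N_j$ stochastically dominates a $\mathrm{Binomial}(q_j,v)$ variable. Hence $\E[1/(N_j+1)]\le1/n_j$, and so $\E[(N_j+1)^{-1/2}]\le n_j^{-1/2}$. If $n_j\ge16L_j$, then $q_j\ge1$ and $\E N_j\ge vq_j\ge n_j/2$. Chernoff's inequality then gives
\[
\PP(F_j')\le e^{-n_j/16}\le e^{-L_j/2}e^{-n_j/32}\lesssim e^{-L_j/2}n_j^{-1/2}.
\]
Otherwise $F'_j$ is empty. The first claim of \eqref{eq:xi} follows because $e^{-L_j/2}\le\delta\beta^2m_j/B$. Also $\PP(F_j')\le e^{-L_j}$, so $\PP(\xi_j\ne0)\le14e^{-L_j}/\beta\le14e^{-4}\delta\le\delta/2$.
\end{proof}

\subsection{Accumulation across Scales}
Pairs that changed recently carry little weight, and for them the first bound in the minimum in \eqref{eq:error} suffices. This is why the short scales may be widely spaced. Define the set of recently changed pairs and the target rate by
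\[
\mc Y:=\{x:\ j^*(x)<M,\ m_{j^*(x)+1}\le\beta/\eta\},\qquad
\Gamma:=\frac Ln\Big(\lambda\eta+\frac1{k+1}\Big).
\]

\begin{lemma}\textbf{(Weighted accumulation)}\label{lem:accumulation}
Under the conditions of Theorem~\ref{thm:main}, every probability vector $w$ on $\mc X$ with $\max_xw(x)\le\kappa/d$ satisfies
\[
\sum_{x\in\mc Y}w(x)\sqrt{y(x)}\lesssim\sqrt{\beta\Gamma},\qquad\sum_{x\notin\mc Y}w(x)y(x)\lesssim\Gamma .
\]
\end{lemma}
\begin{proof}
For $0\le j<M$, let $\omega_j$ be the weight of $\{x:j^*(x)=j\}$, and put $t_j:=\beta/(\eta m_{j+1})$. Consecutive values of $t_j$ differ by a factor of at least two. By \eqref{eq:length}, a pair with $j^*(x)=j$ changed at one of the last $2m_{j+1}$ boundaries. So \eqref{eq:pairs} gives
\begin{equation}\label{eq:mass}
\omega_j\le\min\{1,6\kappa\vartheta m_{j+1}\}\le\min\{1,6\eta m_{j+1}\}=\min\{1,6\beta/t_j\}.
\end{equation}
If such a pair exists, then $k_j>k_{j+1}\ge0$, which forces $k\ge m_j$. Hence $y(x)\le L_j/(nm_j)$ by \eqref{eq:nj}. Condition \eqref{eq:spacing}, which also holds for $j=0$, and the definition of $L_j$ give
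\begin{equation}\label{eq:scale}
\frac1{\eta m_j}\le\frac{2t_j\max\{1,\sqrt{t_j}\}}\beta,\qquad L_j=4L+4\log\frac1{\eta m_j}.
\end{equation}
Note also that $B\eta\ge1$, so $L\ge\log(e/\beta)$.

The set $\mc Y$ corresponds to the indices with $t_j\ge1$. For these, \eqref{eq:scale} gives $L_j\le8L(1+\log t_j)$ and $1/m_j\le2\eta t_j^{3/2}/\beta$. With \eqref{eq:mass},
\[
\sum_{x\in\mc Y}w(x)\sqrt{y(x)}\le24\sqrt{\frac{\beta\eta L}n}\sum_{j:\,t_j\ge1}t_j^{-1/4}\sqrt{1+\log t_j}\lesssim\sqrt{\frac{\beta\eta L}n}\le\sqrt{\beta\Gamma},
\]
because each interval $[2^i,2^{i+1})$ contains at most one $t_j$.

If $t_j<1$, then \eqref{eq:scale} gives $L_j\le8L$ and $1/m_j\le2\eta t_j/\beta$. Thus
\[
\omega_j\frac{L_j}{nm_j}\le\frac{16L\eta}n\min\{t_j/\beta,6\}.
\]
The minima with $t_j\le\beta$ sum to at most $2$. The other indices satisfy $\beta<t_j\le\min\{1,\beta/\eta\}$, so there are at most $1+\log_2\min\{1/\beta,1/\eta\}\lesssim\lambda$ of them. The indices with $t_j<1$ therefore contribute $\mc O(L\lambda\eta/n)$ in total. Finally, if $j^*(x)=M$, then $L_M\le4L$, $1/B\le\eta$, and \eqref{eq:nj} give $y(x)\le4\Gamma$.
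\end{proof}

\subsection{From Backup Error to Policy Loss}
\begin{lemma}\textbf{(Policy comparison and total variance)}\label{lem:comparison}
Let $\wh\pi:=\pi_{k,h}$, $w:=\frac12(d_k^{\pi_k^*}+d_k^{\wh\pi})$, and $\mc E:=\sum_xw(x)|\err(x)|$. For every data set,
\[
\ell_k^\rho(\wh\pi)\le\frac{4\bar R}{\beta^2}\,\mc E,\qquad\sum_xw(x)\sigma^2(x)\le2\beta+2\mc E .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:plan}, every $x=(s,a)$ satisfies
\begin{equation}\label{eq:residual}
\wh V(s)-\gamma p_x^\top\wh V\ge\beta r(x)+\err(x),
\end{equation}
with equality if $a=\wh\pi(s)$. Applying \eqref{eq:flow} to $\wh V$ under both policies yields
\[
\sum_xd_k^{\pi_k^*}(x)\big[\beta r(x)+\err(x)\big]\le\beta\rho^\top\wh V=\sum_xd_k^{\wh\pi}(x)\big[\beta r(x)+\err(x)\big].
\]
Hence $\beta\sum_x(d_k^{\pi^*_k}-d_k^{\wh\pi})(x)\,r(x)\le2\mc E$. The left side equals $\beta^2\ell_k^\rho(\wh\pi)/(2\bar R)$, which proves the first claim.

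Let $f:=1-\wh V\in[0,1]^{\mc S}$. Then $\sigma^2(x)\le\gamma p_x^\top f^2-(\gamma p_x^\top f)^2$. For any policy $\pi$, applying \eqref{eq:flow} to $f^2\ge0$ gives
\[
\sum_xd_k^\pi(x)\sigma^2(x)\le\sum_xd_k^\pi(x)\big(f(s)+\gamma p_x^\top f\big)\big(f(s)-\gamma p_x^\top f\big).
\]
The first factor lies in $[0,2]$. By \eqref{eq:residual} and $r(x)\ge0$, the second is at most $\beta+|\err(x)|$. Averaging over $\pi\in\{\pi_k^*,\wh\pi\}$ proves the second claim.
\end{proof}

\begin{proof}[$\bullet$~\textbf{Proof of Theorem~\ref{thm:main}}]
Take $w$ and $\mc E$ from Lemma~\ref{lem:comparison}. Assumption~\ref{ass:occ} gives $w\le\kappa/d$. Lemma~\ref{lem:accumulation} is deterministic, so it applies to this random $w$. Put $\Xi:=\frac\kappa d\sum_x\sum_{j\le j^*(x)}\xi_j(x)$. In \eqref{eq:error}, use the first bound of the minimum on $\mc Y$ and the second off $\mc Y$. Cauchy--Schwarz and Lemmas~\ref{lem:accumulation} and~\ref{lem:comparison} give
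\[
\mc E\lesssim\sqrt{\beta\Gamma}+\sqrt{(3\beta+2\mc E)\Gamma}+\Gamma+\Xi .
\]
For any constant $C'$ we have $C'\sqrt{\mc E\Gamma}\le\mc E/2+C'^2\Gamma/2$. Therefore $\mc E\lesssim\sqrt{\beta\Gamma}+\Gamma+\Xi$. If $\Gamma\le\beta$, Lemma~\ref{lem:comparison} now yields
\begin{equation}\label{eq:pathwise}
\ell_k^\rho(\pi_{k,h})\lesssim\bar R\beta^{-3/2}\sqrt\Gamma+\bar R\beta^{-2}\,\Xi .
\end{equation}
If $\Gamma>\beta$, then \eqref{eq:pathwise} follows from $\ell_k^\rho\le2\bar R/\beta$. By \eqref{eq:nj}, \eqref{eq:xi}, and $\kappa\delta\le1$,
\[
\E[\Xi]\lesssim\frac\beta{\sqrt n}\sum_{j=0}^M\frac{m_j}B\Big(\frac1{\sqrt{m_j}}+\frac1{\sqrt{k+1}}\Big)\lesssim\frac\beta{\sqrt n}\Big(\frac1{\sqrt B}+\frac1{\sqrt{k+1}}\Big)\lesssim\beta\sqrt\Gamma .
\]
Taking expectations in \eqref{eq:pathwise} proves \eqref{eq:anytime}. Averaging over $h$ and $k$, with $\sum_{i=1}^Ti^{-1/2}\le2\sqrt T$, proves \eqref{eq:main}.
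\end{proof}

\begin{proof}[$\bullet$~\textbf{Proof of Corollary~\ref{cor:hp}}]
The first $K$ deployments involve at most $dKH(M+1)\le2dKHB$ variables $\xi_j(x)$. By \eqref{eq:xi}, all of them vanish with probability at least $1-\alpha$. On this event, average \eqref{eq:pathwise} with $\Xi=0$, and use $L\le2\log(edKHB/(\alpha\beta))$.
\end{proof}

\begin{proof}[$\bullet$~\textbf{Proof of Theorem~\ref{thm:persistent}}]
We have $1/\theta\le B<2/\theta$ and $\eta=\min\{1,B^{-1}+\theta\}\le2\theta$. Hence $B\eta\le4$ and $L\le\log(4e\kappa/\beta)$. Let $\bar m:=\beta/\eta\le B$. Construct the scales downward from $B$: after a scale $m\ge2$, take the least power of two $m'\ge1$ with
\[
m'\ge\frac m{2\max\{1,\sqrt{\bar m/m}\}} .
\]
Then $m'\le m/2$, the construction ends at $1$, and \eqref{eq:spacing} holds. Theorem~\ref{thm:main} gives \eqref{eq:persistent}. The learner does not depend on $K$, so we may let $K\to\infty$.

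It remains to count the scales. At most $1+\log_2(2B/\bar m)\le4+\log_2(1/\beta)$ of them exceed $\bar m/2$. For a scale $2\le m\le\bar m/2$, put $t:=\bar m/m\ge2$. By minimality, the next scale satisfies $m'=1$ or $m'<m/\sqrt t$. In the latter case $\bar m/m'>t^{3/2}$. These ratios never exceed $B$, so only $\mc O(\log\log(4B))$ scales are at most $\bar m/2$.
\end{proof}

\subsection{The Lower Bound}
We use many copies of a self-loop instance in the style of~\cite{AMK}, and renew their best actions in rotation so as to respect the change budget.

\begin{proof}[$\bullet$~\textbf{Proof of Theorem~\ref{thm:lower}}]
\emph{Step 1: the MDPs.} Let $A:=|\mc A|$ and $g:=\lceil d/\kappa\rceil$. The hypotheses give $|\mc S|\ge3$ and $2g\le2\lceil|\mc S|/3\rceil\le|\mc S|$. For $0\le i<g$, component $i$ has a state $s_i$ with reward $\bar R$ and an absorbing state $o_i$ with reward $0$. All remaining states are absorbing with reward $0$, and all rewards are deterministic. From $s_i$, the process either stays or exits to $o_i$. When the component is \emph{inactive}, every action has exit probability $\beta$. When it is \emph{active with label} $a^*\in\mc A$, the exit probability of $a^*$ is lowered to $\beta(1-\zeta)$. The value $\zeta\in(0,1]$ is chosen below.

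Let $\rho$ be uniform on $\{s_0,\dots,s_{g-1}\}$. Each component has total occupancy $1/g\le\kappa/d$, so Assumption~\ref{ass:occ} holds. Let $\nu_k$ give mass $v$ to every pair, except for one pair at $o_0$, which receives $1-(d-1)v\ge v$.

\emph{Step 2: the schedule.} Since $\vartheta d\ge1$, we may define $D:=\lceil g/\lfloor\vartheta d\rfloor\rceil$. From $g\le2d/\kappa$ and $\lfloor\vartheta d\rfloor\ge\vartheta d/2$ we get $D\le1+4/(\kappa\vartheta)\le5/\theta$. All components start active. Component $i$ switches between active and inactive at the start of each deployment $k\ge D$ with $k\equiv i\pmod D$. Each active phase receives an independent uniform label.

At most $\lceil g/D\rceil\le\lfloor\vartheta d\rfloor$ components switch at a boundary, and each switch alters two transition entries. As $2\vartheta d\le\epsilon|\mc S|d$, Assumption~\ref{ass:sparse} holds for every choice of labels. The first phase of a component lasts between $D$ and $2D$ deployments, and each later phase lasts $D$. Thus each component is active in at least half of the first $K$ deployments. Set
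\[
T:=\min\{2D,K\},\qquad\zeta:=\min\Big\{1,\sqrt{\frac{\log A}{12\beta vHT}}\Big\}.
\]

\emph{Step 3: the cost of missing a label.} Suppose component $i$ is active and a policy plays its label at $s_i$ with probability $\phi$. The value at $s_i$ is $\bar R/[\beta(1+\gamma-\gamma\zeta\phi)]$. It falls short of the optimum, attained at $\phi=1$, by
\begin{equation}\label{eq:gap}
\frac{\bar R}\beta\cdot\frac{\gamma\zeta(1-\phi)}{(1+\gamma-\gamma\zeta)(1+\gamma-\gamma\zeta\phi)}\ge\frac{\bar R\zeta(1-\phi)}{8\beta}.
\end{equation}

\emph{Step 4: labels are hard to identify.} Fix $(k,h)$ with $k<K$ and a component $i$ that is active in deployment $k$. Condition on all labels except that of its current phase. Let $\PP_a$ be the joint law of the data before $(k,h)$ and the learner's randomness when this label is $a$. Let $\PP_\circ$ be the law when the phase is inactive instead. The two laws differ in at most $TH$ independent tuples, and only when the pair $(s_i,a)$ is sampled. Using $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ for Bernoulli laws,
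\[
\mathrm{KL}(\PP_a\|\PP_\circ)\le vHT\,\mathrm{kl}\big(\beta(1-\zeta),\beta\big)\le2vHT\beta\zeta^2\le\tfrac16\log A .
\]
Let $\phi_a:=\pi_{k,h}(a\mid s_i)$. The Donsker--Varadhan inequality~\cite{BLM} states that $\E_a[Z]\le\mathrm{KL}(\PP_a\|\PP_\circ)+\log\E_\circ[e^Z]$ for bounded $Z$. Apply it to $Z=\phi_a\log A$, and use $A^{\phi_a}\le1+(A-1)\phi_a$. Averaging over $a$, with Jensen's inequality and $\sum_a\phi_a=1$, gives
\[
\frac{\log A}A\sum_a\E_a[\phi_a]\le\tfrac16\log A+\log(2-1/A)\le\tfrac56\log A .
\]
The last step uses $\log\frac32\le\frac23\log2$ if $A=2$, and $\log2\le\frac23\log3$ if $A\ge3$.

\emph{Step 5: averaging.} By Step~4, the mean of $1-\phi$ in \eqref{eq:gap} is at least $1/6$. The policy loss is the average of the nonnegative shortfalls at $s_0,\dots,s_{g-1}$, and each component is active at least half of the time. The mean of $\mc R^\rho_{K,H}$ over the labels is therefore at least $\bar R\zeta/(96\beta)$, and some fixed choice of labels attains this bound. Since $1/T\ge\max\{\theta/10,1/K\}$, we obtain \eqref{eq:lower}.

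For the long-run claim, take $T:=2D$. The label distribution and $\zeta$ then do not depend on $K$, and the bound $\bar R\zeta/(96\beta)$ holds for every $K$. The losses are bounded, so the reverse Fatou lemma gives the same bound for the mean of $J_H^\rho$, and hence for some fixed choice of labels.
\end{proof}

\section{Conclusion}
We showed that policy tracking under sparse model changes does not require estimating whole transition rows. Projecting Bellman backups across nested histories gives a long-run loss of order $\bar R(1-\gamma)^{-3/2}\sqrt{\min\{1,\kappa\vartheta\}/(vH)}$, up to logarithms of $\kappa$ and $1/(1-\gamma)$, and our lower bound matches this rate. For fixed $\gamma$, the number of stored summaries is doubly logarithmic in $1/\epsilon$. We have not optimized constants or evaluated the method numerically. It remains open whether the remaining logarithms are necessary; for a fixed MDP, logarithms of $1/(1-\gamma)$ are known to be removable~\cite{ZC}.

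\end{document}
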